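# A note on a short proof of uniform exponential convergence for almost H-calm random functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Random functions; Sample average approximation; Almost H-calmness; Semicontinuity; Uniform exponential convergence

**Abstract.** Sun and Xu (2012) considered a bounded, lower semicontinuous, almost H-calm random function with continuous expectation. They proved that its iid sample averages converge uniformly on a compact set, with exponentially small error probability. This note gives a short proof of their theorem from bounded convergence, Markov's inequality and compactness. No large deviation theorem or concentration inequality is used, and the moment condition on the calmness modulus is not needed. Under the same assumptions, the argument attains the best possible exponent.

## 1. Introduction

In sample average approximation (SAA), the expectation in a stochastic program is replaced by a mean over independent observations. The computed decision depends on these observations, so the approximation error has to be controlled over the whole feasible set. For stationary points of nonsmooth problems, such control is needed for discontinuous integrands.

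Shapiro and Xu [8] obtained exponential bounds on the uniform error for Hölder continuous integrands, and Xu [13] treated H-calm ones. Sun and Xu [9, Theorem 3.1] then showed, for bounded lower semicontinuous integrands with continuous expectation, that calmness may fail on sets of small probability. Their proof constructs a net and divides the sample according to these exceptional sets. It splits the error into four terms, three of which need their own large deviation estimate. For recent convergence rates for discontinuous integrands under assumptions of a different, Vapnik–Chervonenkis, type, see [6].

The shortest other route that we know is the textbook bracketing method. One bounds the integrand by finitely many functions with nearly the right expectations, as in [11, Section 19.2], and applies Hoeffding's inequality [5] to each. This still takes a concentration inequality as an input, and it divides the tolerance between a bracketing error and a sampling error.

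The proof below needs neither step. At each point, a single exponential moment is less than one. This strict inequality survives taking a supremum over a small ball, and Markov's inequality then handles the whole ball at once.

The tools are classical. Local suprema and finite covers come from Wald's consistency proof [12], and the exponential form of Markov's inequality is the one used by Chernoff [2]. The closest precedent known to us is Bahadur's combination of the two for likelihood ratios [1]. Our contribution is to observe that almost H-calmness matters only through almost sure semicontinuity at each point, so that this device proves the theorem of [9] in full.

## 2. Existing results

Let $\mathcal X\subset\mathbb R^n$ be nonempty and compact, and write $B(x,r):=\{y\in\mathcal X:\|y-x\|\le r\}$. Let $\xi^1,\xi^2,\ldots$ be independent copies of a random vector $\xi$ with values in $\Xi\subset\mathbb R^k$. For a real valued function $\phi(x,\xi)$, put

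$$
\psi(x):=\mathbb E[\phi(x,\xi)],\qquad
\psi_N(x):=\frac1N\sum_{j=1}^N\phi(x,\xi^j),\qquad
M_x(t):=\mathbb E\big[e^{t(\phi(x,\xi)-\psi(x))}\big].
$$

**Definition 2.1** (*Almost H-calmness* [9]). Let $\kappa:\Xi\to\mathbb R_+$ be integrable and let $\gamma>0$. With modulus $\kappa$ and order $\gamma$, the function $\phi$ is

(a) *almost H-calm from above* on $\mathcal X$ if, for each $x\in\mathcal X$ and $\eta>0$, there are $\delta>0$ and an open set $\Delta_x(\eta)\subset\Xi$ such that $\operatorname{Prob}\{\xi\in\Delta_x(\eta)\}\le\eta$ and

$$
\phi(y,\xi)-\phi(x,\xi)\le\kappa(\xi)\|y-x\|^\gamma
\quad\text{for all } y\in B(x,\delta),\ \xi\in\Xi\setminus\Delta_x(\eta); \tag{2.1}
$$

(b) *almost H-calm from below* on $\mathcal X$ if $-\phi$ satisfies (a);

(c) *almost H-calm* on $\mathcal X$ if (a) holds with the absolute value of the left side of (2.1).

In [9] the probability bound is written $C\eta$. The constant $C$ has to be independent of $\eta$, as it is in [9, (3.22)] (see also Remark 3.3). Rescaling $\eta$ then removes it.

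**Theorem 2.1.** (See [9, Theorem 3.1].) *Let $\phi:\mathbb R^n\times\Xi\to\mathbb R$ be lower semicontinuous. Assume:* (a) *for each $x\in\mathcal X$, $M_x(t)$ is finite near $t=0$;* (b) *$\psi$ is continuous on $\mathcal X$;* (c) *$|\phi|\le L$ for a constant $L$. Let the calmness properties below refer to an order $\gamma$ and a modulus $\kappa$ with $\mathbb E[e^{t\kappa(\xi)}]$ finite near $t=0$. Then for each $\epsilon>0$ there are $c(\epsilon),\beta(\epsilon)>0$ such that the following hold for all $N\ge1$.*

(i) *If $\phi$ is almost H-calm from above on $\mathcal X$, then*

$$
\operatorname{Prob}\Big\{\sup_{x\in\mathcal X}\big(\psi_N(x)-\psi(x)\big)\ge\epsilon\Big\}\le c(\epsilon)e^{-N\beta(\epsilon)}.
$$

(ii) *If $\phi$ is almost H-calm from below on $\mathcal X$, then*

$$
\operatorname{Prob}\Big\{\inf_{x\in\mathcal X}\big(\psi_N(x)-\psi(x)\big)\le-\epsilon\Big\}\le c(\epsilon)e^{-N\beta(\epsilon)}.
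$$

(iii) *If $\phi$ is almost H-calm on $\mathcal X$, then*

$$
\operatorname{Prob}\Big\{\sup_{x\in\mathcal X}\big|\psi_N(x)-\psi(x)\big|\ge\epsilon\Big\}\le c(\epsilon)e^{-N\beta(\epsilon)}.
$$

## 3. Almost sure semicontinuity and the exponential convergence results

We prove a one-sided statement that contains all three parts of Theorem 2.1.

The suprema that occur are Borel measurable. Indeed, if $F(y,z)$ is jointly lower or upper semicontinuous and $K$ is compact, then $\sup_{y\in K}F(y,z)$ is semicontinuous in the same sense. In the lower case this holds for any supremum. In the upper case, $\{z:\sup_{y\in K}F(y,z)\ge a\}$ is the projection of a closed set along $K$, hence closed.

**Theorem 3.1.** *Let $\phi:\mathcal X\times\Xi\to\mathbb R$ be bounded and either lower or upper semicontinuous. Assume:* (a) *$\psi$ is continuous on $\mathcal X$;* (b) *for each $x\in\mathcal X$,*

$$
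\limsup_{y\to x,\ y\in\mathcal X}\phi(y,\xi)\le\phi(x,\xi)\quad\text{almost surely}, \tag{3.1}
$$

*where the null set may depend on $x$. Then for each $\epsilon>0$ there are an integer $m$ and a number $\rho\in(0,1)$ such that*

$$
\operatorname{Prob}\Big\{\sup_{x\in\mathcal X}\big(\psi_N(x)-\psi(x)\big)\ge\epsilon\Big\}\le m\rho^N
\quad\text{for all }N\ge1. \tag{3.2}
$$

**Proof.** Put $h(y,\xi):=\phi(y,\xi)-\psi(y)-\epsilon$, a bounded function, and fix $x\in\mathcal X$. At $t=0$, the function $t\mapsto\mathbb E[e^{th(x,\xi)}]$ has value $1$ and derivative $-\epsilon$. So we can fix $t>0$ with

$$
\mathbb E\big[e^{th(x,\xi)}\big]<1. \tag{3.3}
$$

The functions

$$
w_r(\xi):=\sup_{y\in B(x,r)}e^{th(y,\xi)}
$$

are uniformly bounded, and by (a) and (b) they tend to $e^{th(x,\xi)}$ almost surely as $r\downarrow0$. By bounded convergence there is $r=r_x>0$ with $\rho_x:=\mathbb E[w_r(\xi)]<1$.

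For every $y\in B(x,r)$,

$$
e^{tN(\psi_N(y)-\psi(y)-\epsilon)}=\prod_{j=1}^Ne^{th(y,\xi^j)}\le\prod_{j=1}^Nw_r(\xi^j).
$$

Markov's inequality and independence therefore give

$$
\operatorname{Prob}\Big\{\sup_{y\in B(x,r)}\big(\psi_N(y)-\psi(y)\big)\ge\epsilon\Big\}
\le\operatorname{Prob}\Big\{\prod_{j=1}^Nw_r(\xi^j)\ge1\Big\}\le\rho_x^N. \tag{3.4}
$$

By compactness, finitely many balls $B(x_i,r_{x_i})$, $i=1,\ldots,m$, cover $\mathcal X$. Summing (3.4) over them yields (3.2) with $\rho:=\max_i\rho_{x_i}$. □

**Proof of Theorem 2.1.** Part (i). Fix $x\in\mathcal X$. Letting $y\to x$ in (2.1) gives the inequality in (3.1) for every $\xi\notin\Delta_x(\eta)$. That inequality can thus fail only on $\bigcap_{l\ge1}\Delta_x(1/l)$, which has probability zero. Theorem 3.1 applies, and we take $c(\epsilon)=m$ and $\beta(\epsilon)=-\log\rho$.

Part (ii). Apply the same argument to the upper semicontinuous function $-\phi$.

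Part (iii). Add the bounds in (i) and (ii), using the smaller exponent. □

This completes the proof of the theorem of Sun and Xu. Nothing in the rest of the note is needed for it.

Since no part of $\epsilon$ was spent on approximation, the argument also identifies the exact exponent. Results of this type for families of sample means go back to Sethuraman [7].

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, let $\epsilon>0$ and $I_x(\epsilon):=\sup_{t>0}\{t\epsilon-\log M_x(t)\}$. Then, with $\log0=-\infty$,*

$$
\lim_{N\to\infty}\frac1N\log\operatorname{Prob}\Big\{\sup_{x\in\mathcal X}\big(\psi_N(x)-\psi(x)\big)\ge\epsilon\Big\}
=-\inf_{x\in\mathcal X}I_x(\epsilon).
$$

**Proof.** Let $\beta<\inf_xI_x(\epsilon)$. At each $x$ we can choose $t>0$ so that (3.3) holds with $e^{-\beta}$ in place of $1$, and then choose $r_x$ so that $\rho_x<e^{-\beta}$. The probability is then at most $me^{-N\beta}$. Hence the upper limit is at most $-\inf_xI_x(\epsilon)$.

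Conversely, for each $x$ the probability is at least $\operatorname{Prob}\{\psi_N(x)-\psi(x)\ge\epsilon\}$. The Cramér–Chernoff theorem for iid real random variables ([2], [4, Corollary 2.2.19]) states that

$$
\frac1N\log\operatorname{Prob}\{\psi_N(x)-\psi(x)\ge\epsilon\}\to-I_x(\epsilon).
$$

So the lower limit is at least $-I_x(\epsilon)$ for every $x$. □

**Remark 3.1.** The proof of Theorem 2.1 used only that $\kappa(\xi)<\infty$ and $\gamma>0$. The modulus needs no moments, and both modulus and order may depend on $x$ and $\eta$. Moreover, if $\phi$ is lower semicontinuous, then $-\phi$ satisfies (3.1) automatically. Thus part (ii) requires no calmness, and the hypothesis of (i) already gives the conclusion of (iii). Like the statement of Theorem 2.1, our argument gives no explicit value for $c(\epsilon)$.

**Remark 3.2.** Joint semicontinuity served only to make suprema measurable. Theorem 2.1 remains true in outer probability if it is replaced by measurability of each $\phi(x,\cdot)$. To see this for (i), replace $w_r$ by the function equal to $e^{2Lt}$ on $\Delta_x(\eta)$ and to

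$$
\min\big\{e^{2Lt},\ e^{t(h(x,\xi)+\eta+\kappa(\xi)r^\gamma)}\big\}
$$

elsewhere. Take first $\eta$ and then $r$ small. By (2.1) and continuity of $\psi$, this measurable function dominates $e^{th(y,\xi)}$ for all $y\in B(x,r)$. By (3.3) and bounded convergence, its expectation is less than one. These are the only properties used in (3.4). Parts (ii) and (iii) follow as before.

**Remark 3.3.** Condition (3.1) cannot be omitted, as an example in the spirit of those in [10] shows. Let $\xi$ be uniform on $[0,1]$. For $q=1,2,\ldots$ in turn, list all unions of at most $q$ of the intervals $((i-1)/q^2,(i+1)/q^2)$, $0\le i\le q^2$. This produces open sets $U_1,U_2,\ldots$ whose probabilities tend to zero, and every finite subset of $[0,1]$ lies in infinitely many of them.

On $\mathcal X=\{0\}\cup\{1/l:l\ge1\}$, put $\phi(0,\cdot)=0$ and $\phi(1/l,\cdot)=\mathbf 1_{U_l}$, and put $\phi=1$ for $x\notin\mathcal X$. Then $\phi$ is bounded and lower semicontinuous and $\psi$ is continuous on $\mathcal X$. Yet $\sup_{\mathcal X}(\psi_N-\psi)=1$ for every sample.

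The example also shows why the constant $C$ mentioned after Definition 2.1 may not depend on $\eta$. Otherwise $C=1/\eta$ and $\Delta_x(\eta)=\Xi$ would make this $\phi$ almost H-calm.

## 4. Application

Theorem 3.1 applies directly to the subdifferential problem studied in [9, Section 4], with no calmness to verify. For $f:\mathbb R^n\times\Xi\to\mathbb R$, let

$$
g(x,\xi):=\max(f(x,\xi),0),\qquad G(x):=\mathbb E[g(x,\xi)],\qquad G_N(x):=\frac1N\sum_{j=1}^Ng(x,\xi^j),
$$

and let $\partial$ denote the Clarke subdifferential [3]. The next result is a counterpart of [9, Theorem 4.1(ii)] that requires neither second derivatives nor a Lipschitz gradient. Its condition on the zeros of $f(x,\cdot)$ is stated for the distribution of $\xi$, whereas that of [9] is stated for Lebesgue measure.

**Theorem 4.1.** *Assume:* (a) *$\Xi$ is compact;* (b) *$f$ is differentiable in $x$, and $f$ and $\nabla_xf$ are continuous on $\mathbb R^n\times\Xi$;* (c) *$\operatorname{Prob}\{f(x,\xi)=0\}=0$ for each $x\in\mathcal X$. Then $G$ is differentiable at every point of $\mathcal X$, and for each $\epsilon>0$ there are $c(\epsilon),\beta(\epsilon)>0$ such that*

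$$
\operatorname{Prob}\Big\{\sup_{x\in\mathcal X}\ \max_{\zeta\in\partial G_N(x)}\|\zeta-\nabla G(x)\|\ge\epsilon\Big\}\le c(\epsilon)e^{-N\beta(\epsilon)}
\quad\text{for all }N\ge1.
$$

**Proof.** Fix $x\in\mathcal X$. The function $g(\cdot,\xi)$ is Lipschitz near $x$, uniformly in $\xi$, and by (c) it is almost surely differentiable at $x$. By bounded convergence, $G$ is differentiable at $x$ and

$$
\nabla G(x)=\mathbb E\big[\mathbf 1_{\{f(x,\xi)>0\}}\nabla_xf(x,\xi)\big].
$$

By (b), (c) and bounded convergence again, this expression is continuous on $\mathcal X$.

Let $S(a)$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $a<0$, $a=0$ or $a>0$. A maximum of finitely many $C^1$ functions is Clarke regular, and its subdifferential is the convex hull of the active gradients. Subdifferentials of regular functions add. (See [3, Section 2.3] for these rules.) Hence

$$
\partial G_N(x)=\frac1N\sum_{j=1}^NS\big(f(x,\xi^j)\big)\nabla_xf(x,\xi^j). \tag{4.1}
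$$

For $x\in\mathcal X$ and $\|u\|\le1$, define

$$
\phi\big((x,u),\xi\big):=\max\big\{s\,\nabla_xf(x,\xi)^Tu:\ s\in S(f(x,\xi))\big\}.
$$

This function is bounded. It is jointly upper semicontinuous because $S$ has closed graph and values in $[0,1]$, so it satisfies (3.1). By (c), its expectation is $\psi(x,u)=\nabla G(x)^Tu$, which is continuous. By (4.1), $\psi_N(x,u)=\max_{\zeta\in\partial G_N(x)}\zeta^Tu$, and therefore

$$
\max_{\|u\|\le1}\big(\psi_N(x,u)-\psi(x,u)\big)=\max_{\zeta\in\partial G_N(x)}\|\zeta-\nabla G(x)\|.
$$

The conclusion follows from Theorem 3.1 on the compact set $\mathcal X\times\{u:\|u\|\le1\}$. □
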